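# Explicit Limits on Approximating the Message-Minimizing Load Redistribution Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Message-Minimizing Load Redistribution Problem asks for a plan that balances the work of a parallel computer with as few messages as possible. It is known to be $\mathcal{NP}$-complete, APX-hard, and approximable within $6/5$. We prove that, unless $\mathcal{NP}\subseteq\mathcal{BPP}$, no polynomial-time algorithm approximates it within $1.035$ when loads are written in binary, or within $1.019$ when loads are polynomially bounded. Assuming only $\mathcal P\ne\mathcal{NP}$, we obtain the factor $1.0066$ for binary loads. All three bounds hold when total supply equals total capacity. The proof also shows that packing sets of size six cannot be approximated within $1.21$ unless $\mathcal{NP}\subseteq\mathcal{BPP}$.

**Key Words:** Load Balancing, Fixed Charge Transportation, Set Packing, Hardness of Approximation

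**Category:** F.1.3, F.2.2, G.2.1

## 1 Introduction

To balance a parallel computation, processors with excess work must pass some of it to processors with room to spare. The volume of data to be moved is fixed, but the number of messages depends on the plan. Minimizing this number is the *message-minimizing load redistribution problem* (MMLRP).

Haglin and Ford [6] gave a short proof that the problem is $\mathcal{NP}$-complete, and asked whether it can be approximated arbitrarily well. It was later shown to be APX-hard [2, 3], but we know of no explicit factor in the literature. That leaves open whether a fast algorithm could always come within, say, one percent of the optimum.

Our main result, Theorem 13, excludes an error of three and a half percent, for loads written in binary and assuming $\mathcal{NP}\not\subseteq\mathcal{BPP}$. There are two steps. First, we turn a system of linear equations into a very sparse random set packing instance, and bound all of its packings by a single count. Second, we encode this instance with one processor per ground element, plus at most one more. Such a compact encoding creates unintended ways of saving messages. We show that each of them produces so many additional packings that the count has already paid for it.

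[Section 2] fixes the terminology and reviews earlier work. [Section 3] gives a deterministic reduction and then the set packing result. [Section 4] transfers that result to the MMLRP, and [Section 5] concludes.

## 2 Definitions

An instance $\mathcal I$ has $n$ sources with positive integer supplies $s_i$ and $m$ destinations with positive integer capacities $d_j$. These are the $N=n+m$ *sites*. A *solution* is a non-negative integer matrix whose row sums are the $s_i$ and whose column sums are at most the $d_j$. Its non-zero entries are *messages*, and $\mathrm{OPT}(\mathcal I)$ is the least possible number of them. Numbers are written in binary unless we say otherwise.

Every instance that we construct has $\sum s_i=\sum d_j$. This case is the *pure unit-cost transportation problem* (PUCTP), and lower bounds for it apply to the MMLRP.

### 2.1 Related Problems

The PUCTP has been studied under several names. Hultberg and Cardoso [10] met it as the *teacher assignment problem* and proved it $\mathcal{NP}$-hard. As the *minimum common integer partition* problem for two multisets, it was proved APX-hard and approximated within $5/4$ by Chen, Liu, Liu and Jiang [2]. Lin and Tong [12] improved the ratio to $6/5$.

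Chen, Li and Liang [3] treat it as a fixed charge transportation problem. They obtain the ratio $6/5+\varepsilon$ and exclude some constant ratio, under a randomized reduction from 3-dimensional matching. With $t$ elements per dimension, that reduction starts from a gap of $t/98$ and has an optimum of at least $4t$ messages. The factor it certifies is therefore below $1.003$.

### 2.2 Set Packing Formulation

A *set system* $H$ consists of a set $P$ of *points* and a list of subsets of $P$, called *blocks*. Its *incidence graph* joins each block to its points. A *packing* is a family of pairwise disjoint blocks, and $\nu(H)$ is the largest size of a packing. We also use the weighted count

$$\Omega(H)=\sum_{F\text{ a packing}}27^{|F|},$$

which satisfies $\nu(H)\le\log_{27}\Omega(H)$. We write $\mathbf 1_Z$ for the indicator vector of $Z\subseteq P$. The *span* of $H$ is the real linear span of the indicator vectors of its blocks.

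### 2.3 Observations

A set of sites is *balanced* if its total supply equals its total capacity. The following reformulation is well known [3, 10].

**Proposition 1.** *For the PUCTP, $\mathrm{OPT}(\mathcal I)$ equals $N$ minus the largest number of parts in a partition of the sites into non-empty balanced sets.*

*Proof.* The messages of a solution form a graph on the sites. Each component is balanced, and a component with $k$ sites has at least $k-1$ messages. Conversely, the greedy algorithm serves a balanced set of $k$ sites with at most $k-1$ messages [6, Lemma 5]. □

**Proposition 2.** *Suppose that the span of $H$ contains no vector $\mathbf 1_{\{u\}}$. In polynomial time one can build a PUCTP instance $\mathcal I(H)$ whose sites are the points and at most one extra site, and in which $Z\subseteq P$ is balanced exactly when $\mathbf 1_Z$ lies in the span. Moreover, $\mathrm{OPT}(\mathcal I(H))\le |P|+1-\nu(H)$.*

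*Proof.* Gaussian elimination gives integer vectors $f_1,\dots,f_r$ that form a basis of the orthogonal complement of the span. Put $R=1+\max_j\|f_j\|_1$ and $f=\sum_jR^jf_j$. Write $f(Z)$ for the sum of $f$ over $Z$. Since $|f_j(Z)|<R$, we have $f(Z)=0$ exactly when every $f_j(Z)$ vanishes, that is, when $\mathbf 1_Z$ lies in the span.

In particular $f(u)\neq0$ for every point $u$. Make $u$ a source of supply $f(u)$ or a destination of capacity $-f(u)$, according to the sign. If $f(P)\ne0$, add one site to equalize the totals. The blocks of a packing are balanced, and so is the set of remaining sites. Proposition 1 gives the last claim. □

## 3 Theoretical Results

### 3.1 $\mathcal{NP}$-hardness of Approximation

Proposition 2 already gives an explicit factor when combined with a theorem of Chlebík and Chlebíková [4], which we quote in the form given in [11].

**Theorem 3** ([4]). *For some positive constant $\mu\le21.7$, it is $\mathcal{NP}$-hard to distinguish 4-regular graphs on $t$ vertices whose minimum vertex cover has size at most $\frac{2\mu+8}{4\mu+12}t$ from those where it has size at least $\frac{2\mu+9}{4\mu+12}t$.*

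**Theorem 4.** *It is $\mathcal{NP}$-hard to approximate the PUCTP within $1.0066$.*

*Proof.* Let $G$ be 4-regular, with $t$ vertices and minimum vertex cover size $\tau$. Choose a root in each component. In components with fewer than $10^6$ vertices, use exhaustive search to choose it outside some maximum independent set. The points of $H$ are the $2t$ edges, and the blocks are the stars of the non-root vertices. Thus $\nu(H)\ge t-\tau-10^{-6}t$.

Suppose that $\mathbf 1_Z$ is a combination of stars with coefficients $y_w$, where $y_w=0$ at the roots. Then $y_w+y_{w'}\in\{0,1\}$ on every edge, so $y$ is integral. Hence $|Z|=4\sum y_w$ is a multiple of four, and Proposition 2 applies. The vertices with $y_w\ge1$ are independent and cover $Z$, so $|Z|\le4(t-\tau)$.

In a partition into balanced sets, the parts that avoid the extra site have a balanced union. There are therefore at most $t-\tau$ of them, and

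$$t+\tau\le \mathrm{OPT}(\mathcal I(H))\le t+\tau+10^{-6}t+1.$$

In the two cases of Theorem 3, the values of $t+\tau$ differ by a factor of at least $(6\mu+21)/(6\mu+20)>1.00665$. This proves the claim, as we may assume $t$ is large. □

### 3.2 A Random Set System

For a larger factor we start from Håstad's theorem. Fix $\eta=10^{-5}$.

**Theorem 5** ([8]). *Given a list of linear equations modulo 2, each on three distinct variables, it is $\mathcal{NP}$-hard to distinguish the* yes *case, in which some assignment satisfies at least a fraction $1-\eta$ of them, from the* no *case, in which no assignment satisfies more than a fraction $1/2+\eta$.*

As in [5], our blocks stand for satisfying assignments of single equations. Earlier reductions for small sets enforce consistency by a gadget at each variable [4, 9]. Randomizing the whole instance and taking a union bound is a familiar method for large degrees and set sizes [7, 13]. We apply it to sets of size six, with a count in the style of Bollobás's bound on independent sets in random regular graphs [1].

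Let there be $q$ equations, and let variable $v$ occur in $D_v\ge1$ of them. By repeating the list we may take $q$ as large as we wish. *With high probability* means with probability $1-o(1)$ as $q\to\infty$. Put $M=q$ and $T=qM$.

A *cell* $(c,\alpha)$ is an equation $c$ together with one of its four satisfying assignments $\alpha$. The set system $H$ is built as follows.

1. For each cell create $M$ blocks. Give each block two *slots* for each of the three variables of its equation.
2. For each equation $c$, variable $v$ of $c$ and bit $\beta$, exactly two cells of $c$ assign $\beta$ to $v$. Each of them has $2M$ slots for $v$. Match these two sets of slots by a uniformly random bijection, and call the resulting pairs *half-points* of type $(v,\beta)$.
3. For each $v$, match the $2MD_v$ half-points of type $(v,0)$ with those of type $(v,1)$ by a uniformly random bijection. Each matched pair becomes a point, which belongs to the four blocks that own its slots.

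The bijections are independent. There are $4T$ blocks and $6T$ points. Each block has six distinct points, and each point lies in four distinct blocks.

**Lemma 6.** *In the yes case, $\nu(H)\ge(1-\eta)T$.*

*Proof.* Fix a good assignment and take all blocks whose cells agree with it. At any point, only one half-point has the right bit, and at most one of its two cells agrees with the assignment. So these blocks are disjoint. □

### 3.3 Upper Bound

For the no case we need two numerical inequalities. With the convention $0\ln0=0$, define

$$\varphi(x)=-(1-x)\ln(1-x)=x-\sum_{j\ge2}\frac{x^j}{j(j-1)}\qquad(0\le x\le1).$$

For $a,b\ge0$ with $a+b\le1$, let

$$J(a,b)=\varphi(a)+\varphi(b)-\varphi(a+b)=\int_0^a\!\!\int_0^b\frac{dy\,dx}{1-x-y}.$$

The integral shows that $J(a,b)\ge -b\ln(1-a)\ge ab$ when $a<1$.

Put $\kappa=\ln9-1$. Let $\psi(x)=\varphi(x)$ for $x\le8/9$, and $\psi(x)=\frac19+\kappa(1-x)$ for $x\ge8/9$. This continues $\varphi$ along its tangent at $8/9$, so $\psi$ is concave on $[0,\infty)$.

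#### 3.3.1 One Equation

**Lemma 7.** *Let $p_1,\dots,p_4\ge0$ have sum $\sigma$, and suppose $p_i+p_j\le1$ for $i\ne j$. Then*

$$\sum_i\varphi(p_i)-2\sum_{i<j}J(p_i,p_j)\le\psi(\sigma).$$

*Proof.* Call the left side $A$. Let $p=p_1$ be the largest entry, and put $r=\sigma-p$. If $p=1$, then $A=0<\psi(1)$. Otherwise put $L=-\ln(1-p)$. For distinct $i,j\ge2$ we have

$$\varphi(p_j)\le p_j-p_j^2/2,\qquad J(p,p_j)\ge Lp_j,\qquad J(p_i,p_j)\ge p_ip_j.$$

Together with $\sum_{j\ge2}p_j^2\le pr$, these give

$$A\le\varphi(p)+r(1-2L+p/2)-r^2.\tag{1}$$

The tangents to $L$ at $0$ and $1/3$ give $L\ge p$ and $L\ge 3p/2-0.095$.

*Case 1: $\sigma\le8/9$.* Put $x=r/(1-p)$, so that $x\le\sigma$ and $\varphi(\sigma)=\varphi(p)-rL+(1-p)\varphi(x)$. The function $(x-\varphi(x))/x^2$ is increasing and is less than $5/6$ at $8/9$. Hence $\varphi(x)\ge x-\frac56x^2$, and (1) gives

$$A-\varphi(\sigma)\le r\bigl(-L+p/2+x(p-1/6)\bigr).$$

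If $p\le1/6$, this is at most zero because $L\ge p$. Otherwise the bracket is at most $-L+3p/2-1/6<0$.

*Case 2: $\sigma\ge8/9$.* Now $p\ge2/9$, and we must show $A+\kappa\sigma\le\kappa+1/9=1.308\ldots$ Put

$$\gamma(p)=\varphi(p)+\kappa p,\qquad \ell(p)=\ln9-2L+p/2.$$

The function $\gamma$ increases up to $8/9$, where it takes its maximum $\kappa+1/9$. The function $\ell$ decreases. Maximizing over $r\ge0$ in (1) gives

$$A+\kappa\sigma\le\gamma(p)+\max(\ell(p),0)^2/4.$$

- For $2/9\le p\le2/3$ we have $0<\ell(p)\le2.39-5p/2$. The function $\gamma(p)+(2.39-5p/2)^2/4$ has second derivative $25/8-1/(1-p)>0$. Its values at the two ends are less than $1.303$ and $1.296$.
- For $2/3\le p\le3/4$ the bound is at most $\gamma(3/4)+\ell(2/3)^2/4<1.273$.
- For $p\ge3/4$ we have $\ell(p)<0$, and the bound is $\gamma(p)$. □

#### 3.3.2 One Variable

**Lemma 8.** *Let $a,b\ge0$ and $\sigma=a+b\le1$. Then*

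$$\Psi(a,b):=\sigma\ln\tfrac{27}{2}+2\sigma\ln\sigma-3a\ln a-3b\ln b+\psi(\sigma)-6J(a,b)\le2.7139.$$

*Proof.* Let $g(\sigma)$ be the maximum for a given $\sigma$. This is a continuous function. In the interior of the domain,

$$\frac{\partial\Psi}{\partial a}=\ln\frac{27\,\sigma^2(1-\sigma)^6\max(1-\sigma,1/9)}{2\,\bigl(a(1-a)^2\bigr)^3},\tag{2}$$

and symmetrically for $b$. Thus $\partial\Psi/\partial a-\partial\Psi/\partial b$ has the sign of

$$b(1-b)^2-a(1-a)^2=(a-b)\bigl(ab-(1-\sigma)^2\bigr).$$

It follows that the maximum is at $a=b$ if $\sigma\le2/3$, and at $ab=(1-\sigma)^2$ if $\sigma\ge2/3$.

*Case 1: $\sigma\le2/3$.* Here $g(\sigma)=\sigma\ln108-\sigma\ln\sigma+7\varphi(\sigma)-12\varphi(\sigma/2)$. We have

$$g(2/3)=\tfrac{26}{3}\ln2-3\ln3<2.7115,\qquad |g'(2/3)|=\ln\tfrac{32}{27}<0.17,$$

and $g''(\sigma)\le-1/\sigma-4/(1-\sigma)\le-9$. Therefore $g(\sigma)\le2.7115+0.17^2/18<2.7132$.

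*Case 2: $\sigma\ge2/3$.* At the maximizer, $(1-a)^2=(2-\sigma)b$, so $a(1-a)^2=(2-\sigma)(1-\sigma)^2$. For $2/3<\sigma<1$ the two partial derivatives agree there, and (2) gives

$$g'(\sigma)=\ln\frac{27\,\sigma^2\max(1-\sigma,1/9)}{2(2-\sigma)^3}.$$

The arithmetic-geometric mean inequality for $\sigma/2,\ \sigma/2,\ 2(1-\sigma)$ shows that $g'\le0$ up to $8/9$. Beyond $8/9$ the derivative increases, so $g$ is convex there. Hence $g(\sigma)\le\max(g(2/3),g(1))$. Finally, $g(1)=\ln\frac{27}{2}+\frac19<2.7139$. □

#### 3.3.3 Counting Packings

**Theorem 9.** *In the no case, $\log_{27}\Omega(H)\le0.8235\,T$ with high probability.*

*Proof.* Let $\mathcal H(x)=-x\ln x+\varphi(x)$ be the entropy function. Recall that

$$e^{k\mathcal H(x)}/(k+1)\le\binom{k}{xk}\le e^{k\mathcal H(x)}.$$

Consider a random bijection between two $k$-sets in which $ak$ and $bk$ members are marked. If $a+b>1$, it must match two marked members. Otherwise the probability that it does not is

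$$\binom{(1-a)k}{bk}\Big/\binom{k}{bk}\le(k+1)e^{-kJ(a,b)}.\tag{3}$$

The *profile* of a family of blocks records the fraction $p_{c,\alpha}$ of the blocks of each cell that it contains. For a given profile, put

$$\sigma_c=\sum_\alpha p_{c,\alpha},\qquad a_v=\frac1{D_v}\sum_{c\ni v}\ \sum_{\alpha_v=0}p_{c,\alpha},\qquad b_v=\frac1{D_v}\sum_{c\ni v}\ \sum_{\alpha_v=1}p_{c,\alpha},$$

and $\sigma_v=a_v+b_v$. Let $\mathbb E_c$ be the uniform average over equations, and $\mathbb E_v$ the average over variables with weights $D_v/(3q)$. Since $\sigma_v$ is the mean of $\sigma_c$ over the equations containing $v$,

$$\mathbb E_c\,\sigma_c=\mathbb E_v\,\sigma_v,\qquad \mathbb E_c\,\psi(\sigma_c)\le\mathbb E_v\,\psi(\sigma_v).\tag{4}$$

Any two cells of an equation agree on exactly one variable, so step 2 uses one bijection for each of the six pairs of cells. Suppose that these bijections match no two slots of the family. Then the family occupies fractions $a_v$ and $b_v$ of the two sides in step 3. We may therefore restrict attention to profiles with $p_{c,\alpha}+p_{c,\alpha'}\le1$ for $\alpha\ne\alpha'$ and with $\sigma_v\le1$.

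At most $\exp(M\sum_{c,\alpha}\mathcal H(p_{c,\alpha}))$ families have a given profile. Applying (3) to every bijection, their total contribution to the expectation of $\Omega(H)$ is at most $\exp(T\Phi+O(q\ln q))$, where

$$\Phi=\mathbb E_c\Bigl[\sigma_c\ln27+\sum_\alpha\mathcal H(p_{c,\alpha})-2\sum_{\alpha<\alpha'}J(p_{c,\alpha},p_{c,\alpha'})\Bigr]-6\,\mathbb E_vJ(a_v,b_v).$$

We claim that, in the no case,

$$\mathbb E_c\Bigl[-\sum_\alpha p_{c,\alpha}\ln p_{c,\alpha}\Bigr]\le\mathbb E_v\bigl[2\sigma_v\ln\sigma_v-3a_v\ln a_v-3b_v\ln b_v-\sigma_v\ln2\bigr]+2\eta.\tag{5}$$

To prove this, set $w_v(0)=a_v\sigma_v^{-2/3}$ and $w_v(1)=b_v\sigma_v^{-2/3}$, with both equal to zero if $\sigma_v=0$. Put $\delta_v=w_v(0)-w_v(1)\in[-1,1]$ and $z_{c,\alpha}=2\prod_{v\in c}w_v(\alpha_v)$. If $\rho_c$ is the right side of equation $c$, then

$$\sum_\alpha z_{c,\alpha}=\prod_{v\in c}\sigma_v^{1/3}+(-1)^{\rho_c}\prod_{v\in c}\delta_v.$$

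The first term has average at most $\mathbb E_v\sigma_v$, by the arithmetic-geometric mean inequality. The average of the second is multilinear in the $\delta_v$, so it is largest when every $\delta_v$ is $\pm1$. It then equals $2\theta-1$, where $\theta$ is the fraction of equations satisfied by the corresponding assignment. Hence it is at most $2\eta$, and

$$\mathbb E_c\sum_\alpha(z_{c,\alpha}-p_{c,\alpha})\le2\eta.$$

Now apply $-p\ln p\le-p\ln z+z-p$ to each cell, noting that $z_{c,\alpha}=0$ forces $p_{c,\alpha}=0$. The terms $-p\ln z$ average to exactly the expectation on the right of (5). This proves the claim.

Lemma 7, (4) and (5) give $\Phi\le\mathbb E_v\Psi(a_v,b_v)+2\eta$. By Lemma 8, $\Phi\le2.71392$. There are at most $(M+1)^{4q}=e^{o(T)}$ profiles, so the expectation of $\Omega(H)$ is at most $e^{(2.71392+o(1))T}$. By Markov's inequality, $\ln\Omega(H)\le2.714\,T$ with high probability. Finally, $2.714/\ln27<0.8235$. □

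Lemma 6 and Theorem 9 have the following consequence, because $(1-\eta)/0.8235>1.21$.

**Corollary 10.** *Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, maximum set packing cannot be approximated within $1.21$ in polynomial time, even if every block has six points and every point lies in four blocks.*

The best earlier factor that we know for sets of size six is $23/22-\varepsilon$. It is due to Hazan, Safra and Schwartz [9] and needs only $\mathcal P\ne\mathcal{NP}$.

## 4 From Packings to Messages

The instance $\mathcal I(H)$ has balanced sets that are not unions of blocks. For example, take a block $B$ and six disjoint blocks, each meeting $B$ in one point. Their union with $B$ removed is balanced. Longer linear combinations could give further examples. We first remove the long combinations and then account for the short ones.

### 4.1 Removing Long Combinations

Fix $K=10^5$. Call a set system *tame* if, whenever $|Z|\le K$ and $\mathbf 1_Z$ lies in the span, $\mathbf 1_Z$ is a combination of blocks whose incidence graph is a forest.

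**Lemma 11.** *In randomized polynomial time one can delete blocks from $H$ so that, with high probability, at most $5\eta T$ blocks are deleted and the remaining system $H'$ is tame.*

*Proof.* Put $h=\lfloor\sqrt{\ln M}\rfloor$. There are three rounds of deletions.

*Round 1: delete every block that lies on a cycle of length at most $4h$ in the incidence graph.*

Name each half-point by its slot in the lexicographically first of its two cells. All random choices are then independent bijections between fixed sets of at least $2M$ slots. Explore the graph from a given block to distance $2h$, revealing one matched slot at a time. There are at most $19^h$ steps. Each has probability at most $6\cdot19^h/(2M-19^h)$ of reaching a block already seen. If this never happens, the starting block lies on no short cycle.

So a given block is deleted with probability $o(1)$. By Markov's inequality, $o(T)$ blocks are deleted with high probability.

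*Round 2: keep a maximal linearly independent family of the remaining blocks.*

The number of deletions is the dimension of the space $W$ of vectors $y$ with $\sum_By_B\mathbf 1_B=0$. Fix a block $B_0$. The ball of radius $2h$ around it is a tree. In this tree, a block $B$ at depth less than $2h$ has at least five child points. Each such point has at most three child blocks, whose coefficients sum to $-y_B$. Their squares therefore sum to at least $y_B^2/3$.

The sum of squares thus grows by a factor of at least $5/3$ from one layer of blocks to the next. Hence $y_{B_0}^2\le(3/5)^h\|y\|_2^2$ for every $y\in W$. So each diagonal entry of the orthogonal projection onto $W$ is at most $(3/5)^h$. Taking the trace gives $\dim W\le4T(3/5)^h=o(T)$.

*Round 3: delete each remaining block independently with probability $\eta$.*

With high probability this removes at most $(4\eta+o(1))T$ blocks.

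It remains to prove tameness. Let $|Z|\le K$, and suppose $\mathbf 1_Z$ lies in the span after round 2. Its representation is unique. Let $Y$ be the set of blocks with non-zero coefficient. If $|Y|<K$, then $Y$ is too small to contain a cycle once $q$ is large.

Suppose that $|Y|\ge K$. A point in exactly one block of $Y$ belongs to $Z$. So at least $6|Y|-K\ge5|Y|$ incidences occur at points shared within $Y$. Form a multigraph on $Y$ as follows: for each point in $j\ge2$ of these blocks, join them by a path of $j-1$ edges. There are at least $5|Y|/2$ edges. The multigraph thus has a subgraph of minimum degree at least three, and hence a cycle of length at most $2\log_2|Y|$.

A point that contributes $i$ edges to this cycle lies in at least $i+1$ of its blocks. These blocks and points therefore span a subgraph of the incidence graph with at least as many edges as vertices. It contains a cycle of length at most $4\log_2|Y|$, which forces $|Y|>2^h$.

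The vector $\mathbf 1_Z$ stays in the span only if all of $Y$ survives round 3. The probability that this happens for some $Z$ with $|Y|\ge K$ is at most $(6T+1)^K(1-\eta)^{2^h}=o(1)$. □

A non-empty forest of six-point blocks has at least six points that lie in just one block. The span of a tame $H'$ therefore contains no vector $\mathbf 1_{\{u\}}$, and Proposition 2 applies to it.

### 4.2 Paying for Short Combinations

**Lemma 12.** *Let $H'$ be tame, with six points in each block and each point in at most four blocks. Every partition of the sites of $\mathcal I(H')$ into non-empty balanced sets has at most $\log_{27}\Omega(H')+|P|/K+1$ parts.*

*Proof.* Take a partition with the most parts and, subject to that, with the most parts that are blocks. Call the latter parts *simple*. Call a part *compound* if it is not simple, has at most $K$ sites, and avoids the extra site. At most $|P|/K+1$ parts are of neither kind. It suffices to prove $\Omega(H')\ge27^{k_1+k_2}$, where $k_1$ and $k_2$ count the simple and compound parts.

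Let $Z$ be compound. It contains no block, since otherwise it could be split. Fix a representation $\mathbf 1_Z=\sum_{B\in Y}y_B\mathbf 1_B$ on a forest, with all $y_B\ne0$. Call a point *private* if it lies in exactly one block of $Y$. Such a point belongs to $Z$, and its block has coefficient 1. Every positive block has a point outside $Z$, and that point must also lie in a negative block. In particular, a negative block exists.

Remove the private points from the forest. Negative blocks still have degree six, no block is isolated, and the remaining points have degree at least two. So each leaf is a block with five private points. Its sixth point lies outside $Z$, and we call it the *gap* of the leaf.

Every gap lies in a simple part. Indeed, suppose that the gap of a leaf $B$ of $Z$ lay in a non-simple part $Z'$. Replacing $Z$ and $Z'$ by $B$ and $(Z\cup Z')\setminus B$ would keep the number of parts and increase the number of simple ones.

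Let $n_u$ be the number of leaves with gap $u$, over all compound parts. If $n_u>0$, one of the blocks through $u$ is a simple part, so $n_u\le3$. Give each leaf with gap $u$ the *value* $(1+n_u)^{1/n_u}$, which is $2$, $\sqrt3$ or $4^{1/3}$. We claim that the values of the leaves of each compound part $Z$ have product at least 27.

*Case 1: $Z$ has at least two negative blocks.* The forest has two vertices of degree six, and hence at least ten leaves. The product is at least $4^{10/3}>27$.

*Case 2: $Z$ has exactly one negative block $B^-$.* Every other block of $Y$ meets $B^-$. Since there are no cycles, each of them is a leaf with its gap in $B^-$. All six points of $B^-$ are gaps, because none is private.

Suppose that $n_u=3$ for some $u\in B^-$. The blocks through $u$ are then one simple part and three leaves with gap $u$, and $B^-$ is one of these four. In either event, the other five points of $B^-$ lie in a single part $Z'\ne Z$. But then $Z\cup Z'$ contains five disjoint leaves of $Z$ and can be split into at least five balanced sets, a contradiction. So $Z$ has at least six leaves of value at least $\sqrt3$, which proves the claim.

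Multiplying over the compound parts gives $\prod_u(1+n_u)\ge27^{k_2}$.

We now construct packings. For each simple part $B$, either keep $B$, or discard it and choose for each $u\in B$ at most one leaf with gap $u$. The private points of different leaves are distinct and lie in no simple part. Every combination of choices is therefore a packing, and different combinations give different packings. Consequently

$$\Omega(H')\ge\prod_{B\text{ simple}}\Bigl(27+\prod_{u\in B}(1+27n_u)\Bigr)\ge\prod_{B\text{ simple}}\Bigl(27\prod_{u\in B}(1+n_u)\Bigr)\ge27^{k_1+k_2}.$$

The middle inequality follows by expanding the inner products. □

### 4.3 The Main Theorem

**Theorem 13.** *Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, no polynomial-time algorithm, deterministic or randomized with bounded error, approximates the PUCTP within $1.035$. The same holds for the MMLRP.*

*Proof.* From an instance of Theorem 5, construct $H$, then $H'$, and then $\mathcal I(H')$. This takes polynomial time and succeeds with high probability. The following bounds also hold with high probability.

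In the yes case, Lemmas 6 and 11 give $\nu(H')\ge(1-6\eta)T$. By Proposition 2,

$$\mathrm{OPT}\le6T+1-(1-6\eta)T\le5.0002\,T.$$

In the no case, note that $\Omega(H')\le\Omega(H)$. Proposition 1, Theorem 9 and Lemma 12 give

$$\mathrm{OPT}\ge6T-0.8235\,T-6T/K-1\ge5.1764\,T.$$

Since $1.035\cdot5.0002<5.1764$, a $1.035$-approximation would distinguish the two cases with bounded error. □

### 4.4 Small Loads

The loads in Proposition 2 have polynomially many bits, but may be exponentially large. For small loads we apply the encoding of Chen, Li and Liang [3] to $H$. It spends one more site on each block.

**Theorem 14.** *Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, the PUCTP cannot be approximated within $1.019$ in polynomial time, even when all supplies and capacities are bounded by a fixed polynomial in $N$.*

*Proof.* Make each point of $H$ a source, with an independent uniform supply from $\{1,\dots,Q\}$, where $Q=(10T+1)^{K+1}$. Make each block a destination, with capacity equal to the total supply of its points. One extra source equalizes the totals, so $N=10T+1$.

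A non-zero linear form in the random supplies vanishes with probability at most $1/Q$. There are at most $(10T+1)^K$ sets of at most $K$ sites that avoid the extra source. So, with high probability, such a set is balanced only if it consists of pairwise disjoint blocks together with exactly their points. Conversely, each block together with its points is balanced.

The largest number of parts thus lies between $\nu(H)$ and $\nu(H)+10T/K+1$. Lemma 6 gives $\mathrm{OPT}\le9.0001\,T$ in the yes case. Theorem 9 gives $\mathrm{OPT}\ge9.1763\,T$ in the no case, with high probability. The ratio exceeds $1.019$. □

## 5 Conclusions

### 5.1 Our contribution

We have strengthened the $\mathcal{NP}$-completeness theorem of [6], and the later APX-hardness theorems of [2, 3], to explicit lower bounds on the approximation ratio. If $\mathcal{NP}\not\subseteq\mathcal{BPP}$, the best polynomial-time ratio for the PUCTP with binary loads lies between $1.035$ and the value $1.2$ achieved in [12]. Under the same assumption, polynomially bounded loads still force a ratio of at least $1.019$.

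### 5.2 Open Questions

The exact threshold remains unknown. We also do not know whether the factor $1.035$ follows from $\mathcal P\ne\mathcal{NP}$ alone, or whether it holds for polynomially bounded loads.

The construction in [Section 3.2] also makes sense with one slot per variable, which gives blocks of size three. Does a similar count improve the known hardness factor $95/94$ [4] in that case?

## References

1. B. Bollobás. The independence ratio of regular graphs. *Proceedings of the American Mathematical Society*, 83(2):433–436, 1981.
2. X. Chen, L. Liu, Z. Liu, and T. Jiang. On the minimum common integer partition problem. *ACM Transactions on Algorithms*, 5(1), 2008.
3. Y. Chen, S. Li, and Z. Liang. Complexity and approximation algorithms for fixed charge transportation problems. arXiv:2504.18037, 2025.
4. M. Chlebík and J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science*, 354(3):320–338, 2006.
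5. U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2):268–292, 1996.
6. D. J. Haglin and R. W. Ford. The message-minimizing load redistribution problem. *Journal of Universal Computer Science*, 7(4):291–306, 2001.
7. M. Hajiaghayi and D. Mittal. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.
8. J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.
9. E. Hazan, S. Safra, and O. Schwartz. On the complexity of approximating $k$-dimensional matching. In *Proc. APPROX-RANDOM*, pages 83–97. Springer, 2003.
10. T. H. Hultberg and D. M. Cardoso. The teacher assignment problem: A special case of the fixed charge transportation problem. *European Journal of Operational Research*, 101(3):463–474, 1997.
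11. E. Lee, M. Schmidt, and J. Wright. Improved and simplified inapproximability for $k$-means. arXiv:1509.00916, 2015.
12. G. Lin and W. Tong. An improved approximation algorithm for the minimum common integer partition problem. *Information and Computation*, 281:104784, 2021.
13. L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proc. 33rd ACM Symposium on Theory of Computing*, pages 453–461, 2001.
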